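# Exact Inference in Binary Credal Networks with Bounded Bonds Takes Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a worst-case guarantee for redundancy elimination in *credal networks* with loops. Variables are binary, credal sets are separately specified, and independence is *strong*. We first show that products of nonnegative $2\times2$ matrices, one from each of several finite sets, generate a cone with only quasi-polynomially many extreme rays. We then compute exact posterior bounds in quasi-polynomial time whenever the *bonds* (minimal edge cuts) of a graph associated with the inference have bounded size. This class contains all binary polytrees, all binary networks with a fixed number of loops, and some networks with arbitrarily many overlapping loops. Inference is NP-hard on every minor-closed class with unbounded bonds.

## 1 INTRODUCTION

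A credal network attaches sets of probability distributions to the nodes of a directed acyclic graph [2]. An *inference* computes tight bounds on a posterior probability. This can be done by variable elimination, but each message is then a set of tables, and the sets may grow exponentially.

Rocha and Cozman proved that redundant tables can be removed from each separately specified part of a message without changing the inference [14, Theorem 3]. They deduced that their algorithm, *separable variable elimination*, is polynomial on binary polytrees [14, Proposition 2]. Their theorem remains valid in the presence of loops, but does not say how many tables survive. Our purpose is to supply such a bound, for a stronger removal rule and a suitable elimination order.

Section 2 defines the *bond number* of an inference, and Section 3 reviews earlier work. Section 4 describes the removal rule and bounds the number of tables it leaves along a chain (Theorem 1). Section 5 contains the main result (Theorem 2): for each fixed $b\ge1$, inferences of size $n$ and bond number at most $b$ can be computed exactly in time

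$$n^{O((\log n)^{2b-2})}.$$

Taking $b=1$ recovers the polynomial bound for binary polytrees, and a single loop costs $n^{O(\log^2 n)}$. There is no restriction on the number of observations, on in-degrees, or on the probability intervals. Section 5 also shows that large bonds make inference NP-hard (Theorem 3). The longer proofs are collected in Appendix A.

## 2 BINARY CREDAL NETWORKS AND THEIR BONDS

A *binary credal network* is a directed acyclic graph on variables $X_i\in\{0,1\}$. For each value $\pi$ of the parents $\Pi_i$ of $X_i$, the input lists an interval with rational endpoints for $p(X_i=1|\pi)$. A *selection* picks one endpoint of every interval, and so defines a Bayesian network. All selections are allowed; that is, the credal sets are *separately specified*. The *strong extension* is the convex hull of the resulting joint distributions.

An inference is specified by the network, the evidence $\mathbf X_E=\mathbf e$, and an unobserved query variable $X_q$. We write $n$ for the length of this input in bits. We assume that some selection gives the evidence positive probability. We seek the minimum and maximum of $P(X_q=x|\mathbf e)$ over the members of the strong extension with $P(\mathbf e)>0$. These are the usual lower and upper probabilities when $\underline P(\mathbf e)>0$.

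The *factor graph* $\Gamma$ has a node for each unobserved variable, and a *family node* $F_i$ for each $X_i$, observed or not. The node $F_i$ is adjacent to the unobserved members of $\{X_i\}\cup\Pi_i$. An edge of $\Gamma$ is *cyclic* if it lies on a cycle, and is a *bridge* otherwise.

**Definition 1** *The* loop graph *of an inference is the following multigraph on the unobserved variables. Each family node contributes one edge between every two variables that are joined to it by cyclic edges.*

**Definition 2** *Split a connected component of a multigraph into two nonempty connected parts. The edges between the parts form a* bond. *The* bond number *of an inference is the largest size of a bond in its loop graph, or zero if that graph has no edges.*

A bond of a subgraph is contained in a bond of the whole graph, as we see by growing its two sides.

**Example 1** For a polytree, $\Gamma$ is a forest and the bond number is zero. If $k\ge1$ arcs are added, each 2-edge-connected piece of $\Gamma$ has at most $k$ independent cycles, so the degrees $d$ within it satisfy $\sum(d-2)\le2k-2$. Replacing its family nodes by cliques adds at most $\binom{2k-1}{2}$ independent cycles. The size of a bond exceeds the number of independent cycles by at most one. Hence the bond number is at most $2k^2-2k+2$, which is 2 for a single loop.

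**Example 2** For $j=1,\dots,m$, with $m\geq 2$, let $B_j$ and $C_j$ be children of $A_{j-1}$ and parents of $A_j$. Close this chain of diamonds with a common child of $A_0$ and $A_m$, and attach any observed leaves. The network has $m+1$ independent loops in one 2-connected part. A bond cuts at most two diamonds, and the bond number is 6 for every $m$.

## 3 EARLIER ALGORITHMS AND BOUNDS

The 2U algorithm of Fagiuoli and Zaffalon is exact and polynomial on binary polytrees [5], and separable variable elimination matches it there [14]. Inference in general credal networks is $\mathrm{NP}^{\mathrm{PP}}$-complete [3]. Mauá, de Campos, Benavoli and Antonucci showed that it is NP-hard even in trees where one variable is ternary and the others are binary [12]. The restriction to binary variables in our results is therefore needed. Mauá and Cozman survey the area [11].

For binary networks with loops, attention has turned to approximations such as loopy 2U [1, 10]. There is also a fully polynomial approximation scheme for bounded treewidth and bounded numbers of values [13]. We know of no published worst-case bound better than exponential for exact inference in binary networks with one loop and arbitrary evidence.

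Our counting argument borrows the halving strategy of Gusfield's bound for parametric shortest paths [9], which Gajjar and Radhakrishnan extended to three parameters [7]. In those problems, every part of an optimal path is optimal for the same parameter value. For matrix products the parameter is moved by the earlier choices, and most of our proof is spent controlling that movement. The cells used in the proof resemble the flippable tilings of Fillastre and Schlenker [6], although we use none of their results.

## 4 CONIC REDUNDANCY ELIMINATION

A *table* is a nonnegative function of some variables, called its *scope*. Two finite sets of tables are *equivalent* if they generate the same convex cone. *Conic redundancy elimination* (CRE) deletes, one at a time, any table that is a nonnegative combination of the remaining ones. Each test is a linear program. The result is an equivalent set with one table on each extreme ray. In particular, at most two tables remain when the scope is a single binary variable.

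**Proposition 1** *Form a set $\mathcal U$ by choosing one table from each of the sets $\mathcal T_1,\dots,\mathcal T_k$ in all possible ways, multiplying, and summing out some variables. Replacing any $\mathcal T_j$ by an equivalent set replaces $\mathcal U$ by an equivalent set. Moreover, equivalent sets of tables on $X_q$ give the same minimum and maximum of $t(x)/(t(0)+t(1))$ over their nonzero members.*

*Proof.* The operation is linear in each chosen table. The ratio for a nonnegative combination of tables is a weighted average of their ratios. QED

This observation combines the convex rule of [14] with the familiar freedom to normalize messages. Its effect can be large.

**Example 3** Let $p_1,\dots,p_m$ be distinct primes. For each $j$ choose $\operatorname{diag}(1/p_j,1)$ or $\operatorname{diag}(1,1/p_j)$. The $2^m$ products lie on a branch of a hyperbola, so all are vertices of their convex hull. CRE keeps two of them. If we append a third diagonal entry equal to 1, then CRE keeps all $2^m$.

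A message along part of a loop depends on the variables at both ends, and so is a general $2\times2$ matrix. The next theorem shows that the explosion seen with $3\times3$ matrices cannot occur for such messages.

**Theorem 1** *Let $m\ge2$, and let $\mathcal M_1,\dots,\mathcal M_m$ each contain at most $v$ nonnegative $2\times2$ matrices. The cone generated by the products $M_m\cdots M_1$, with $M_j\in\mathcal M_j$, has at most $(mv)^{O(\log^2m)}$ extreme rays. The implied constant is absolute.*

Appendix A.1 gives the proof. The matrices may be singular or have determinants of either sign.

## 5 INFERENCE WITH BOUNDED BONDS

### 5.1 ELIMINATION INSIDE THE LOOPS

A *system* is a list of sets of tables on binary variables, where the tables in each set share a nonempty scope. Its multigraph has one edge for each set and each pair of variables in that set's scope. We take this multigraph to be connected.

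Fix a nonempty set $T$ of *terminal* variables. The *output* of the system is formed as in Proposition 1, summing out everything outside $T$. To *solve* the system is to find a subset of the output that is equivalent to it.

A *block* is a maximal connected subgraph that has no cut vertex of its own. Every scope with two or more variables lies in a unique block. We assign a set with a one-variable scope to any block containing that variable.

A block is a *link* if it has no terminals and exactly two cut vertices, each belonging to exactly two blocks. A link yields a set of $2\times2$ matrices, so Theorem 1 applies to strings of consecutive links. To produce such strings we use a result of Seymour.

**Lemma 1** *If $B$ is a largest bond of a connected multigraph $H$ without a cut vertex, then every bond of $H-B$ is smaller than $B$.*

*Proof.* Seymour's theorem states that if $C$ is a largest circuit of a connected matroid $M$, then every circuit of $M/C$ is smaller than $C$ (see [4, Theorem 5.5]). Apply it to the dual of the cycle matroid of $H$. This matroid is connected, its circuits are the bonds of $H$, and contraction in it is deletion in $H$. QED

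The following two procedures call each other.

**Algorithm: Bond elimination**

BLOCK, for a system that is a single block with at least one edge:

- Find a largest bond $B$. Set aside the sets that contribute an edge to $B$.
- Run SOLVE on each remaining component, treating the ends of $B$ as additional terminals.
- Combine the results with the sets put aside, by enumeration, and apply CRE.

SOLVE, for any system:

- If there is only one variable, start from the all-ones table and multiply by the sets one at a time, applying CRE each time. Return the result.
- While some block has exactly one cut vertex $X$ and no terminal other than possibly $X$, replace it by the result of BLOCK with terminal $X$.
- If one block remains, return the result of BLOCK on it.
- Otherwise run BLOCK on every block, treating its cut vertices as additional terminals. Multiply the matrix sets along each maximal string of links, applying CRE after each multiplication. Combine all remaining sets by enumeration, and apply CRE.

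### 5.2 THE WHOLE NETWORK

Deleting the bridges of $\Gamma$ splits the component of $X_q$ into *pieces*, which the bridges connect in a tree. We pass messages along this tree towards $X_q$.

A message across a bridge concerns one binary variable, so it needs at most two tables. A family node absorbs its incoming messages using separability, as in [14]. The loops within a piece are handled by SOLVE.

**Theorem 2** *Fix $b\ge1$. In a separately specified binary credal network, every inference of size $n$ and bond number at most $b$ can be computed exactly by a deterministic algorithm in time $n^{O((\log n)^{2b-2})}$. The implied constant depends only on $b$.*

Appendix A.2 gives the details. In particular, these inferences are not NP-hard unless every problem in NP has a quasi-polynomial algorithm.

### 5.3 LARGE BONDS

The two sides of a bond can each carry one bit, and together the two bits behave like a variable with four values. This lets us adapt the idea of the reduction for ternary trees in [12]. Say that an inference *belongs to* a class $\mathcal G$ of multigraphs if its loop graph, with isolated vertices removed, is in $\mathcal G$.

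**Theorem 3** *Suppose that, given $t$, one can construct in time polynomial in $t$ a connected bridgeless member of $\mathcal G$ together with a bond of at least $t$ edges. Then computing the inferences that belong to $\mathcal G$ is NP-hard, even with in-degree at most three.*

The reduction is in Appendix A.3.

**Corollary 1** *Let $\mathcal G$ be closed under minors. If its bonds have bounded size, the inferences that belong to $\mathcal G$ can be computed in quasi-polynomial time. Otherwise their computation is NP-hard.*

*Proof.* The first case is Theorem 2. In the second, contract the two sides of a large bond and delete what is not needed. This shows that, for every $t\ge2$, the class contains the multigraph with two vertices and $t$ parallel edges. Theorem 3 applies. QED

## 6 CONCLUSION

We have shown that

- conic redundancy elimination leaves quasi-polynomially many products of nonnegative $2\times2$ matrices;
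- the guarantee of [14] for binary polytrees extends, with quasi-polynomial time, to all binary inferences of bounded bond number;
- among minor-closed classes of loop graphs, no further extension is possible unless NP has quasi-polynomial algorithms.

We have not proved a superpolynomial lower bound for Theorem 1, and a polynomial upper bound may hold. A bound polynomial in $m$ and $v$ would make the same algorithm polynomial for every fixed $b$. We have not tested the algorithm experimentally.

## A PROOFS OF THEOREMS

### A.1 THEOREM 1

We associate a convex cell with each extreme product. We bound the number of cells that meet a line of a certain kind, and then bound the number of all cells. The following count is used three times.

**Lemma 2** *Let $\mathcal I$ and $\mathcal J$ be finite families of intervals of a line, or of arcs of a circle. Suppose each point lies in at most $Z$ members of each family. Then at most $Z(|\mathcal I|+|\mathcal J|)$ pairs in $\mathcal I\times\mathcal J$ intersect.*

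*Proof.* Mark a point in each nonempty intersection. Shrink each member to a compact interval, or closed proper arc, that retains its marked points. In each intersecting pair, one member now contains the initial point of the other. Each initial point accounts for at most $Z$ pairs. QED

**Trellises and cells.** A *trellis* has layers numbered from 0, each with at most two nodes. At most $e$ edges lead from each layer to the next, and parallel edges are allowed. Every edge is labelled by a real $2\times2$ matrix of determinant 1. We use the same letter for a path and for the product of its labels, with later edges on the left. Two paths are *rivals* if they are different edge sequences with the same end nodes.

A *state* is a symmetric $2\times2$ matrix $\sigma$. Define

$$P\cdot\sigma=P\sigma P^{\mathsf T},\qquad [P,Q]_\sigma=\operatorname{tr}(\sigma P^{\mathsf T}JQ),\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

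For $\sigma=xx^{\mathsf T}$ we have $[P,Q]_\sigma=\det(Px,Qx)$. Such states span the three-dimensional space of states. By checking on them, we obtain for matrices of determinant 1:

$$[Q,P]_\sigma=-[P,Q]_\sigma,\tag{1}$$

$$[RPL,RQL]_\sigma=[P,Q]_{L\cdot\sigma},\tag{2}$$

$$[P^{-1},Q^{-1}]_{P\cdot\sigma}=-[P,Q]_\sigma.\tag{3}$$

The *cell* and the *end cell* of a path $P$ are

$$C(P)=\{\sigma:[P,Q]_\sigma>0\text{ for every rival }Q\},\qquad C^+(P)=P\cdot C(P).$$

Both are open convex cones. We call $P$ a *winner* if they are nonempty.

By (1), rivals have disjoint cells. By (3), $-C^+(P)$ is the cell of the reversed path in the trellis with reversed edges and inverted labels. Hence rivals also have disjoint end cells.

Replacing a subpath by one of its rivals produces a rival of the whole path. So (2) gives

$$P=RBL,\quad\sigma\in C(P)\quad\Longrightarrow\quad L\cdot\sigma\in C(B),\quad (BL)\cdot\sigma\in C^+(B).\tag{4}$$

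For $\theta\in\mathbb R$ and $\varepsilon=\pm1$, the *probe line* $\ell(\theta,\varepsilon)$ consists of the states with $\sigma_{11}=\varepsilon$ and $\sigma_{12}=\varepsilon\theta$. These are the states

$$\varepsilon(xx^{\mathsf T}+r\,yy^{\mathsf T}),\qquad r\in\mathbb R,\quad x=(1,\theta)^{\mathsf T},\quad y=(0,1)^{\mathsf T}.$$

Put

$$h=\lceil\log_2m\rceil,\qquad Z=24^he,\qquad s=8m(2Z)^he.$$

**Lemma 3** *In a trellis of length at most $m$, a probe line meets the cells of at most $s$ paths between any two given nodes.*

*Proof.* Discard the layers before the first node and after the second. For each path in question, choose a state in its cell on the probe line. Since cells are open, we may take $r\ne0$. Since they are disjoint, the chosen values of $r$ are distinct.

We count the paths with $r>0$ and those with $r<0$ separately, so assume that all $r$ have one sign. List the paths $P_\alpha$, with their states $\sigma_\alpha$, so that $\varepsilon r_\alpha$ decreases with $\alpha$.

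*Step 1: monotonicity at each node.* Fix an inner node $w$, and consider only the paths through $w$. Let $L_\alpha$ be the part of $P_\alpha$ before $w$. Write

$$x_\alpha=L_\alpha x,\qquad y_\alpha=L_\alpha y,\qquad S_\alpha=L_\alpha\cdot\sigma_\alpha.$$

For $\alpha<\beta$, put $\xi=\det(x_\alpha,x_\beta)$ and $\eta=\det(y_\alpha,y_\beta)$. If $L_\alpha$ and $L_\beta$ are the same path, the corresponding vectors coincide. Otherwise they are rivals, and (4) and (1) give

$$\varepsilon(\xi+r_\alpha\eta)>0>\varepsilon(\xi+r_\beta\eta).$$

Subtracting shows that $\eta>0$. Also $\xi+r\eta=0$ for some $r$ between $r_\alpha$ and $r_\beta$. Hence $\xi$ is nonzero, with sign opposite to that of the $r_\alpha$.

*Step 2: division into runs.* Change coordinates at $w$, with determinant 1, so that no $x_\alpha$ or $y_\alpha$ has first coordinate zero. For $\alpha<\beta<\gamma$ we have the identity

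$$\det(y_\alpha,y_\gamma)\,y_\beta=\det(y_\beta,y_\gamma)\,y_\alpha+\det(y_\alpha,y_\beta)\,y_\gamma.$$

Suppose the first coordinates of these three vectors alternate in sign. By Step 1, the two coefficients on the right are then positive and the one on the left is nonnegative, which is a contradiction. So the first coordinate of $y_\alpha$ changes sign at most once. The same argument applies to $x_\alpha$.

Cut the list at these sign changes, for all inner nodes. This gives at most $4m$ *runs*. Fix one run for the rest of the proof.

The *slope* of a vector is its second coordinate divided by its first. Within the run, at $w$, the slope of $y_\alpha$ is nondecreasing. The slope of $x_\alpha$ is nonincreasing if $r>0$, and nondecreasing if $r<0$. Because $\det(x_\alpha,y_\alpha)=1$, the two slopes are distinct, and their order does not depend on $\alpha$. Call them $a_\alpha<d_\alpha$.

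Associate with a state $S$ the polynomial $(\omega,-1)S(\omega,-1)^{\mathsf T}$. Up to a sign that does not depend on $\alpha$, and which we ignore, the polynomial of $S_\alpha$ is

$$f_\alpha(\omega)=\lambda_\alpha(\omega-a_\alpha)^2+\mu_\alpha(\omega-d_\alpha)^2,$$

where $\lambda_\alpha>0$ and $\mu_\alpha$ has the sign of $r$.

*Step 3: six planes.* We claim that for each index $\gamma$ of the run and each inner node $w$, there are at most six planes through the origin with the following property. Whenever $\alpha\le\gamma\le\beta$ are in the run and $P_\alpha,P_\beta$ pass through $w$, the segment $[S_\alpha,S_\beta]$ meets one of the planes.

If there is no such pair, there is nothing to prove. Otherwise replace $\gamma$ by the last index not exceeding it whose path passes through $w$. Take the kernels of the six nonzero linear functionals

$$\Phi(S)=(a_\gamma,-1)S(d_\gamma,-1)^{\mathsf T},\quad f(a_\gamma),\quad f'(a_\gamma),\quad f(d_\gamma),\quad f'(d_\gamma),\quad f'',$$

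where $f$ is the polynomial of $S$. It suffices to show that one of them fails to have the same strict sign on $S_\alpha$ and $S_\beta$. Note that

$$\Phi(S_\alpha)=\lambda_\alpha(a_\gamma-a_\alpha)(d_\gamma-a_\alpha)+\mu_\alpha(a_\gamma-d_\alpha)(d_\gamma-d_\alpha).$$

Suppose $r>0$. The two slopes move in opposite directions. So one of $[a_\alpha,d_\alpha]$ and $[a_\beta,d_\beta]$ contains $[a_\gamma,d_\gamma]$, and the other is contained in it. We have $\Phi\ge0$ for the former and $\Phi\le0$ for the latter.

Suppose $r<0$. Both slopes are nondecreasing. If $d_\alpha>a_\gamma$ and $a_\beta<d_\gamma$, the displayed formula gives $\Phi(S_\alpha)\ge0\ge\Phi(S_\beta)$.

In the remaining case, some $\omega_0\in\{a_\gamma,d_\gamma\}$ satisfies $d_\alpha\le\omega_0\le a_\beta$. Since $f_\alpha(a_\alpha)<0<f_\alpha(d_\alpha)$, the polynomial $f_\alpha$ has a root with positive derivative to the left of $\omega_0$. Likewise $f_\beta$ has such a root to the right of $\omega_0$. Assume that each of $f(\omega_0)$, $f'(\omega_0)$ and $f''$ has the same strict sign for the two polynomials.

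- If both are convex, the root of $f_\alpha$ forces $f(\omega_0)>0$ and $f'(\omega_0)>0$. Then $f_\beta$ has no root to the right of $\omega_0$.
- If both are concave, the root of $f_\beta$ forces $f(\omega_0)<0$ and $f'(\omega_0)>0$. Then $f_\alpha$ has no root to the left of $\omega_0$.

Both cases are contradictory, which proves the claim.

*Step 4: few subpaths are alive at once.* An *$(i,j)$-subpath* is the restriction of a path of the run to layers $i,\dots,j$. Its *lifetime* is the smallest interval containing all indices $\alpha$ in the run for which $P_\alpha$ has this restriction. It is *alive* at the indices in its lifetime.

We show by induction on $k$ that, if $j-i\le2^k$, at most $24^ke$ of the $(i,j)$-subpaths are alive at any index $\gamma$. For $j-i=1$ there are at most $e$ subpaths in all.

Otherwise, choose a middle layer that leaves two parts of length at most $2^{k-1}$. Fix nodes $u,w,u'$ in the first, middle and last layers. Let $z_{uw}$ and $z_{wu'}$ count the subpaths alive at $\gamma$ with the indicated ends.

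An alive subpath $B_2B_1$ through these nodes occurs in some $P_\alpha$ and $P_\beta$ with $\alpha\le\gamma\le\beta$. So $B_1$ and $B_2$ are alive too. By (4), the open convex cone $C^+(B_1)\cap C(B_2)$ contains both $S_\alpha$ and $S_\beta$. By Step 3, it meets the unit circle of one of six planes that depend only on $w$ and $\gamma$.

On each circle, the end cells of the $B_1$ cut out disjoint arcs, and so do the cells of the $B_2$. Lemma 2 allows at most $6(z_{uw}+z_{wu'})$ pairs in all. In the sum over $u,w,u'$, each $z_{uw}$ and each $z_{wu'}$ appears at most twice. The total is at most $12\cdot2\cdot24^{k-1}e=24^ke$.

*Step 5: counting the run.* A subpath is determined by its two halves, and their lifetimes intersect. By Step 4, each index lies in at most $Z$ lifetimes of first halves and at most $Z$ lifetimes of second halves. Lemma 2 and induction show that there are at most $(2Z)^ke$ distinct $(i,j)$-subpaths when $j-i\le2^k$ and $k\le h$.

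The run therefore contains at most $(2Z)^he$ paths. There are two signs of $r$ and at most $4m$ runs for each, which gives the bound $s$. QED

**Lemma 4** *A trellis of length $m$ has at most $(8s)^he$ winners from its first layer to its last.*

*Proof.* We show by induction that there are at most $(8s)^ke$ winners between two layers at distance at most $2^k$. Distance one is clear. Otherwise choose a middle layer and nodes $u,w,u'$ as before. Let $N_{uw}$ and $N_{wu'}$ count the winners with the indicated ends.

If $B_2B_1$ is a winner through these nodes, then $C^+(B_1)\cap C(B_2)$ is a nonempty open cone, by (4). It contains a state with $\sigma_{11}=\pm1$, so it meets a probe line.

Fix $\varepsilon$. The values of $\theta$ for which $\ell(\theta,\varepsilon)$ meets a given convex set form an interval. By Lemma 3, each $\theta$ lies in at most $s$ of the intervals belonging to the cells $C(B_2)$. The same holds for the end cells $C^+(B_1)$: apply Lemma 3 to the reversed trellis, using $-\ell(\theta,\varepsilon)=\ell(\theta,-\varepsilon)$.

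Lemma 2, applied for both values of $\varepsilon$, allows at most $2s(N_{uw}+N_{wu'})$ winners through $u,w,u'$. Summing over the nodes gives at most $4s\cdot2(8s)^{k-1}e=(8s)^ke$. QED

**From products to winners.** Every extreme ray in Theorem 1 is generated by a product.

First consider the products that use a given nonzero singular matrix $pq^{\mathsf T}$, with $p,q\ge0$, at a given position. They have the form $(Rp)(L^{\mathsf T}q)^{\mathsf T}$, where $R$ and $L$ vary independently. Two of the vectors $Rp$ generate the cone of all of them, and likewise for $L^{\mathsf T}q$. So four of these products generate all the others. Singular products therefore account for at most $4mv$ extreme rays.

Now discard the singular matrices. The remaining extreme rays stay extreme. Dividing each product by the sum of its entries makes these rays correspond to vertices of a polytope.

A sufficiently small perturbation of the matrices keeps them nonsingular and keeps these sums positive. It cannot decrease the number of vertices: an affine function with a unique minimum at an old vertex attains its new minimum at a nearby vertex.

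Choose the perturbation so that different choices of factors give nonproportional products. This holds generically. Indeed, proportionality for two given choices is an algebraic condition, and it fails when all matrices are the identity except for one nonscalar matrix used by only one of the choices.

Build a trellis with nodes $0,1$ in each layer, and let $W=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Each $M\in\mathcal M_k$ gives an edge from each node $j$ of layer $k-1$ to a node $j'$ of layer $k$. Here $j'=j$ if $\det M>0$, and $j'=1-j$ otherwise. The label is

$$W^{j'}MW^j/\sqrt{|\det M|},$$

which has determinant 1. We may take $e=2v$. Choices of factors correspond to full paths from node 0. A path ending at node $j$ is a positive multiple of $W^jM_m\cdots M_1$.

For each vertex of the polytope, some linear functional vanishes on its product and is positive on all other products. So some linear functional vanishes on the corresponding path $P$ and is positive on its rivals.

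The linear map $\sigma\mapsto[P,\cdot\,]_\sigma$ is injective, and takes values among the functionals vanishing at $P$. Both spaces have dimension three. Thus our functional has this form, and $P$ is a winner.

The number of extreme rays is consequently at most $4mv+2v(8s)^h$. Since $\log s=O(\log m\cdot\log(mv))$, this is $(mv)^{O(\log^2m)}$. QED

### A.2 THEOREM 2

Every step below replaces a set of tables by an equivalent one, so correctness follows from Proposition 1. Every retained table arises from an actual selection in some of the families. Its entries are sums of at most $2^n$ products, with at most one parameter from each family, so they have polynomial bit length. CRE therefore takes time polynomial in $n$ and in the number of tables.

**Cost of bond elimination.** Put $\Lambda=(\log_2n)^2$. Consider a system with $O(n)$ variables and sets, at most $v\ge2$ tables per set, at most $\tau$ terminals, and bonds of size at most $b$. Scopes are cliques, so they have at most $b+1$ variables. We prove the following by induction on $b$, for all $\tau$, with constants depending on $b$ and $\tau$:

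1. For $b\ge1$, BLOCK takes time $(nv)^{O(\Lambda^{b-1})}$.
2. For $b\ge1$, the same bound holds for SOLVE if all terminals lie in one block.
3. For $b\ge0$, SOLVE takes time $(nv)^{O(\Lambda^b)}$.

These expressions also bound the sizes of the returned sets. A system with one variable takes polynomial time, since CRE keeps at most two tables. This covers $b=0$. Now let $b\ge1$.

For claim 1, a largest bond $B$ is found by trying all sets of at most $b$ edges. At most $b$ sets of tables are put aside. Each of their scopes meets both sides of $B$, so every variable in such a scope is an end of an edge of $B$. Hence each remaining component contains an end of $B$, and there are at most $2b$ components. Each has at most $\tau+2b$ terminals. By Lemma 1, its bonds have size at most $b-1$, so claim 3 for $b-1$ applies. The final enumeration involves boundedly many sets and variables, and so changes the exponent by only a constant factor.

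The while loop of SOLVE makes $O(n)$ calls to BLOCK, each returning at most two tables. If several blocks remain afterwards, every leaf of the tree of blocks and cut vertices contains a terminal that belongs to no other block. There are at least two leaves, so this cannot happen when all terminals lie in one block. Claim 2 follows.

For claim 3, the tree has at most $\tau$ leaves. Its degrees are therefore at most $\tau$, and at most $\tau$ of its nodes have degree three or more. It follows that the number of blocks that are not links, and the number of maximal strings of links, are bounded in terms of $\tau$.

Each call to BLOCK has at most $2\tau$ terminals and returns at most $v'=(nv)^{O(\Lambda^{b-1})}$ tables. By Theorem 1, each partial product along a string retains at most

$$(nv')^{O(\Lambda)}=(nv)^{O(\Lambda^b)}$$

matrices after CRE. The final enumeration again involves boundedly many sets and variables. This proves claim 3.

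**Absorbing messages into a family.** Components of $\Gamma$ that do not contain $X_q$ contribute an independently chosen scalar. This scalar is positive for some selection and cancels on conditioning, so we discard these components. We process the tree of pieces from the leaves towards $X_q$.

Consider a family node $F_i$. Call a neighbouring variable *incoming* if it is joined to $F_i$ by a bridge leading away from $X_q$, and *kept* otherwise. At most $b+1$ kept variables are joined to $F_i$ by cyclic edges, and at most one by a bridge.

Choose one table from the message of each incoming variable. There are at most $2^{|\Pi_i|+1}\le2n$ choices. Fix the observed parents at their values. Let $\mathbf y$ range over the values of the incoming parents, and let $w(\mathbf y)\ge0$ be the product of their chosen tables. For each value $\mathbf z$ of the kept parents, form

$$g(x,\mathbf z)=\sum_{\mathbf y}w(\mathbf y)\,p(X_i=x|\mathbf y,\mathbf z).$$

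The sum $g(0,\mathbf z)+g(1,\mathbf z)$ does not depend on the selection at $X_i$. The value $g(1,\mathbf z)$ lies between the values obtained by taking all lower endpoints and all upper endpoints for this $\mathbf z$. By separate specification, these two options can be combined freely across values of $\mathbf z$. So every $g$ is a convex combination of at most $2^{2^{b+2}}$ attainable tables.

It remains to fix $X_i$ if it is observed, or to sum it against its chosen table if it is incoming. Both operations are linear. Thus, in polynomial time, we replace $F_i$ and its incoming messages by a set of $O(n)$ tables on the kept variables.

**Sending a message from a piece.** If the piece is a single family node, we apply CRE to the set just computed and send the result.

Otherwise, collect the sets of its family nodes and the messages arriving at its variables. There are two cases.

- The outgoing bridge starts at a variable $X$ of the piece, or the piece contains $X=X_q$. We run SOLVE with terminal $X$.
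- The outgoing bridge starts at a family node $F$. Let $T$ consist of the variables joined to $F$ by cyclic edges. We replace the set of $F$ by the all-ones table on $T$, and run SOLVE with terminals $T$. We then combine the result with the true set of $F$, sum out $T$, and apply CRE.

In both cases the multigraph of the system is a component of the loop graph. The terminals form a clique, so they lie in one block. Claim 2, with $v=O(n)$, bounds the time by $n^{O(\Lambda^{b-1})}$.

There are $O(n)$ pieces. The last one returns at most two tables on $X_q$, and normalizing them gives the lower and upper probabilities. The total time is $n^{O((\log n)^{2b-2})}$. QED

### A.3 THEOREM 3

We reduce from Subset Product, which is NP-complete [8, problem SP14]: given positive integers $a_1,\dots,a_t$ and $A$, decide whether some subset of the $a_i$ has product $A$. Construct a connected bridgeless $H\in\mathcal G$ with a bond of at least $t$ edges, between sides $U$ and $V$.

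Make each vertex of $H$ a binary root. All these roots are uniform, except for one in $V$ that equals 0 with probability $1/(1+A^2)$. For each edge of $H$, add a common child of its two ends, observed to be 1.

For an edge within a side, the child is 1 exactly when its parents agree. The evidence thus forces a common value $X$ on $U$ and a common value $Y$ on $V$.

For $i\le t$, give the child on the $i$th edge of the bond a third parent $D_i$, which is a root with interval $[0,1]$. This child is 1 with probability

$$a_i^{D_i-1}\ \text{ if }(X,Y)=(0,0),\qquad a_i^{-D_i-1}\ \text{ if }(X,Y)=(0,1),\qquad a_i^{-1}\ \text{ if }X=1,$$

where $X$ and $Y$ are read from its parents in $U$ and $V$. The children on any further edges of the bond are always 1. Since $H$ is bridgeless, the loop graph is $H$ together with the isolated vertices $D_i$.

A selection fixes the values of the $D_i$. Writing $c=\prod_i a_i^{D_i}$, we obtain

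$$\frac{P(X=0|\mathbf e)}{P(X=1|\mathbf e)}=\frac{c+A^2/c}{1+A^2}\ge\frac{2A}{1+A^2},$$

with equality exactly when $c=A$. Take any vertex of $U$ as the query. Its lower probability of being 0 equals $2A/(1+A)^2$ if the instance has a solution, and is larger otherwise. QED
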